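# Complete Analyticity on Graphs of Bounded Degree via Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We follow a Gibbs measure along an annealing path and apply a maximum principle to the family of its conditional measures. Consider finite spin systems with bounded interactions (no hard constraints) on arbitrary graphs of bounded degree. We prove that a uniform bound on the total influence of one spin, under all pinnings, is equivalent to the absence of zeros of all pinned partition functions in a polydisc whose radius does not depend on the volume. The same bound gives a deterministic polynomial time approximation scheme for the partition function. The method also replaces the oscillation in the Holley–Stroock perturbation lemma by the oscillation per site. This last result needs a logarithmic Sobolev inequality under all pinnings, conditional probabilities bounded below, and perturbing terms which each involve boundedly many sites.

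## 0. Introduction

Annealing reaches a complicated measure by starting from a simple one, $\mu_0$, and turning on an energy $U$ a little at a time. To say anything about $\mu_\beta\propto e^{-\beta U}\mu_0$, one must know how much is lost on the way. Holley and Stroock [15, Lemma (3.13)] showed that the logarithmic Sobolev constant grows by at most a factor $e^{\beta M}$, where $M$ is the oscillation of $U$. They expected their logarithmic Sobolev analysis to matter chiefly in large dimension. There, however, $M$ is typically proportional to the number of sites. One would like to know what survives when every term of the energy is changed by a small fixed amount, real or complex.

On $\mathbb Z^d$ the answer is the theory of complete analyticity of Dobrushin and Shlosman [12] and of Stroock and Zegarlinski [24]. It rests on the slow growth of balls, and recent related work [14, 22, 25] is also set in finite dimensional geometries. On general graphs one direction is known. Absence of zeros bounds the total influence of a spin [1, 10], and such a bound gives rapid mixing and a logarithmic Sobolev inequality [2, 5, 9]. The opposite direction has been proved in the presence of extra structure, such as a contracting recursion [16, 21, 23] or a percolation bound for the dynamics [17]. We know of no earlier proof from the influence bound alone, and our main purpose is to give one.

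Let $\Lambda$ be a set of $n$ sites, $S$ a set of $q\geq2$ spin values, and $\mu$ a probability measure on $S^\Lambda$. A *pinning* $\tau$ is an assignment, having positive probability, of values to the sites in a (possibly empty) subset of $\Lambda$. The remaining sites are *free*. We write $\mu^\tau$ for the conditional measure, and $\langle\cdot\rangle_\tau$ and $\mathrm{Cov}_\tau$ for its mean and covariance. If $a\in S^X$ has positive $\mu^\tau$-probability, then $\tau a$ is the combined pinning.

Fix a family $\mathcal X$ of subsets of $\Lambda$, called *blocks*. A *potential* $W$ is a family of functions $W_X:S^X\to\mathbb C$, $X\in\mathcal X$, and $\|W\|=\max_{X,a}|W_X(a)|$. We use the same letter for the function $\sum_XW_X(x_X)$ and set

$$Z^\tau(W)=\langle e^W\rangle_\tau. \tag{0.1}$$

The *total influence* is

$$\eta_{\mathcal X}(\mu)=\max_{\tau,\;X\in\mathcal X,\;a}\ \sum_{Y\in\mathcal X}\sum_{b\in S^Y}\big|\mu^{\tau a}(x_Y=b)-\mu^\tau(x_Y=b)\big|. \tag{0.2}$$

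When the blocks are the single sites we write $\eta_1(\mu)$. A bound on $\eta_1$ is the $\ell^\infty$ form of the spectral independence of [2].

Here is a simple example of the method. Let $U$ be a real potential, $\mu_s\propto e^{-sU}\mu$, and $u_Y=\max U_Y-U_Y\geq0$. Then, with all means taken under $\mu_s$,

$$\frac d{ds}\langle f\rangle_\tau=\sum_Y\mathrm{Cov}_\tau(u_Y,f). \tag{0.3}$$

Applying this to the product of two centered functions and conditioning on $x_Y$, we get

$$\begin{aligned}\frac d{ds}\mathrm{Cov}_\tau(f,g)={}&\sum_Y\Big\langle u_Y\big[\mathrm{Cov}_{\tau x_Y}(f,g)-\mathrm{Cov}_\tau(f,g)\big]\Big\rangle_\tau\\&+\sum_Y\Big\langle u_Y\big(\langle f\rangle_{\tau x_Y}-\langle f\rangle_\tau\big)\big(\langle g\rangle_{\tau x_Y}-\langle g\rangle_\tau\big)\Big\rangle_\tau.\end{aligned} \tag{0.4}$$

The second sum consists of products of influences. The first involves three point correlations, about which we know nothing. But if $\tau$ maximizes the covariance, then each term of the first sum is non-positive, and the sum can be discarded. Comparing a measure with its pinnings is familiar from [8, 18], and proving analyticity by a differential inequality goes back to [6]. What we add is the use of this sign.

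In Sect. 1 we show that a zero free polydisc persists along any path on which the total influence stays bounded (cf. Theorem (1.3)). No graph is involved, and hard constraints are allowed. In Sect. 2 we treat bounded interactions on graphs of bounded degree. There we construct such a path from a bound on $\eta_1$ at a single temperature. This gives the equivalence stated in the abstract (cf. Theorem (2.6)) and the approximation scheme (cf. Corollary (2.7)). In Sect. 3 we return to the lemma of Holley and Stroock (cf. Theorem (3.3)).

## 1. General Results

The complex analysis which we need is a version of the boundary Schwarz lemma (cf. [19]).

**(1.1) Lemma.** *Let $D$ be holomorphic near the polydisc $\|W\|\leq\rho$, and satisfy $|D|\leq m$ on it. Assume that $D(0)=0$, that $\sum_j|\partial_jD(0)|\leq m/(2\rho)$, and that $D(W^*)=m>0$ at a point $W^*$ of the polydisc. Then*

$$P\equiv\mathrm{Re}\sum_jW_j^*\,\partial_jD(W^*)=\rho\sum_j|\partial_jD(W^*)|\geq\tfrac43m.$$

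*Proof.* Since $W^*$ maximizes $\mathrm{Re}\,D$ on a convex set, $\mathrm{Re}\sum_j(W_j-W_j^*)\partial_jD(W^*)\leq0$ for every $W$ in the polydisc. Maximizing over $W$ gives the equality.

Next set $g(z)=D(zW^*)/m$. The function $g(z)/z$ is bounded by $1$ on the unit disc and by $1/2$ at the origin. By the Schwarz–Pick lemma,

$$\mathrm{Re}\,g(r)\leq r\,\frac{2r+1}{2+r},\qquad 0\leq r\leq1.$$

The two sides agree at $r=1$, where the right side has derivative $4/3$. Hence $P=m\,\mathrm{Re}\,g'(1)\geq4m/3$. Q.E.D.

We say that $\mu$ *satisfies* $\mathbf A(\rho,m)$ if no $Z^\tau$ vanishes on $\|W\|\leq\rho$ and the logarithms $F^\tau=\log Z^\tau$, normalized by $F^\tau(0)=0$, obey

$$|F^{\tau a}(W)-F^\tau(W)|<m,\qquad\|W\|\leq\rho,$$

for all pinnings $\tau$, blocks $X$, and $a\in S^X$ of positive $\mu^\tau$-probability. Note that

$$\frac{\partial F^\tau}{\partial W_Y(b)}=\mu^\tau(x_Y=b)\,e^{F^{\tau b}-F^\tau},$$

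the right side being $0$ if $b$ is impossible. In particular, the gradient of $F^{\tau a}-F^\tau$ at the origin has $\ell^1$ norm at most $\eta_{\mathcal X}(\mu)$.

**(1.2) Lemma.** *If $\mu$ satisfies $\mathbf A(\rho_1,m_1)$ and $\eta_{\mathcal X}(\mu)\leq\eta$, then $\mu$ satisfies $\mathbf A(\rho,2\eta\rho)$ whenever $0<\rho\leq\min\{\rho_1/2,\ \eta\rho_1^2/(4m_1)\}$.*

*Proof.* Expand $F^{\tau a}-F^\tau$ in homogeneous polynomials. On $\|W\|\leq\rho$ the linear term is at most $\eta\rho$. By Cauchy's estimate, the others contribute at most $2m_1(\rho/\rho_1)^2\leq\eta\rho/2$. Q.E.D.

We can now prove the main result of this section.

**(1.3) Theorem.** *Let $\mu_0$ be any probability measure on $S^\Lambda$, and let $L,\eta>0$. Let $U$ be a real potential with $\mathrm{osc}\,U_X\leq L$ for every block, and set $\mu_s\propto e^{-sU}\mu_0$. Assume that $\eta_{\mathcal X}(\mu_s)\leq\eta$ for $0\leq s\leq\beta$, and that $\mu_0$ satisfies $\mathbf A(\rho_0,2\eta\rho_0)$ with $0<2\eta\rho_0\leq1/4$. Then $\mu_s$ satisfies $\mathbf A(\rho_s,2\eta\rho_s)$ for $0\leq s\leq\beta$, where*

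$$\rho_s=\rho_0\,e^{-30L\eta s}.$$

*Proof.* Set $m_s=2\eta\rho_s$. The set of pinnings does not depend on $s$. By compactness, the set of $s$ at which the conclusion holds is open in $[0,\beta]$, and it contains $0$. Suppose that $s^*>0$ is the first time at which the conclusion fails.

For $s<s^*$, start from any $\tau$ and pin the blocks one after another. At the end $W$ is constant, and so $|F_s^\tau(W)|\leq|\mathcal X|(\rho_0+1)$ on $\|W\|\leq\rho_s$. Thus the $|Z_s^\tau|$ stay bounded away from $0$ as $s\uparrow s^*$, and no zero is present at time $s^*$.

Write $\rho=\rho_{s^*}$ and $m=m_{s^*}$. At time $s^*$ all the differences $F^{\tau a}-F^\tau$ have modulus at most $m$ on $\|W\|\leq\rho$, and one of them attains $m$. Choose $\tau$, $a$, $W^*$, and $\theta\in\mathbb C$ with $|\theta|=1$ so that

$$D_s=\theta\,(F_s^{\tau a}-F_s^\tau)$$

satisfies $D_{s^*}(W^*)=m$. Lemma (1.1) applies to $D_{s^*}$. Let $P$ be the number defined there.

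We next estimate $\partial_sD$ at $(s^*,W^*)$. For $j=(Y,b)$ put

$$p_j=\mu_{s^*}^\tau(x_Y=b),\quad p_j'=\mu_{s^*}^{\tau a}(x_Y=b),\quad v_j=F^{\tau b}-F^\tau,\quad v_j'=F^{\tau ab}-F^{\tau a},$$

$$d_j=p_j'e^{v_j'}-p_je^{v_j},\qquad d_j^0=p_j'-p_j,$$

where terms with probability $0$ are omitted. Then $\theta d_j=\partial_jD_{s^*}(W^*)$, and so

$$\sum_j|d_j|=P/\rho,\qquad\sum_j|d_j^0|\leq\eta. \tag{1.4}$$

With $u_j=u_Y(b)\in[0,L]$, (0.3) gives

$$\partial_sD=\theta\sum_ju_j\,(d_j-d_j^0). \tag{1.5}$$

Let $\varepsilon=e^m-1$. We claim that

$$\mathrm{Re}\,\theta(d_j-d_j^0)\leq\frac{\varepsilon}{1-\varepsilon}\big(|d_j|+2|d_j^0|\big). \tag{1.6}$$

Drop the index $j$. If $p'=0$, then $|d-d^0|\leq\varepsilon|d^0|$, and (1.6) is clear. Otherwise $p>0$ also, and

$$d-d^0=d^0(e^{v'}-1)+p\,\xi\,\omega,\qquad\xi=v'-v,\quad\omega=\int_0^1e^{v+t\xi}\,dt.$$

Since $|v|,|v'|\leq m$, we have $|\omega-1|\leq\varepsilon$. Now

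$$\theta\xi=\theta\,(F^{\tau ba}-F^{\tau b})-m,$$

and the difference on the right is one of those bounded by $m$. *Therefore $\mathrm{Re}\,\theta\xi\leq0$.* It follows that

$$\mathrm{Re}\,\theta(d-d^0)\leq\varepsilon|d^0|+\varepsilon p|\xi|.$$

Finally, $p\xi\omega=d-d^0e^{v'}$, so $(1-\varepsilon)p|\xi|\leq|d|+(1+\varepsilon)|d^0|$. This proves (1.6).

Because $m\leq1/4$, we have $\varepsilon/(1-\varepsilon)\leq2m$. Combining (1.4)–(1.6) with $m=2\eta\rho$ and $m\leq3P/4$, we obtain

$$\mathrm{Re}\,\partial_sD\leq2Lm\,(P/\rho+2\eta)\leq7L\eta P.$$

The function $\varphi(s)=\mathrm{Re}\,D_s(\rho_sW^*/\rho)-m_s$ is negative for $s<s^*$ and vanishes at $s^*$. Hence $\varphi'(s^*)\geq0$. On the other hand,

$$\varphi'(s^*)=\mathrm{Re}\,\partial_sD-30L\eta\,(P-m)\leq7L\eta P-\tfrac{30}4L\eta P<0,$$

which is a contradiction. Q.E.D.

*Remark.* The theorem cannot be obtained by repeatedly moving the center of the polydisc. That would use up the radius in a time of order $\rho_0/L$. The sign of $\mathrm{Re}\,\theta\xi$ is what turns this additive loss into a multiplicative one.

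## 2. The Case of Bounded Degree

Let $\mathbf G(q,\Delta,J)$ be the following class of measures. The sites are the vertices of a graph of degree at most $\Delta$, where $\Delta\geq2$. The blocks are all its non-empty cliques, single sites included. Finally, $\mu\propto e^{-H}$ for a real potential with $\|H\|\leq J$. Everything factorizes over components, so we take the graph to be connected. In this section $C$ denotes constants which depend only on $q$, $\Delta$, $J$, and a bound $\eta$ for $\eta_1$.

Each site lies in at most $2^\Delta$ blocks. Under any pinning, the connected components of the set of free sites are independent. Also, every value of a block which is consistent with the pinning has probability at least some $p_0=p_0(q,\Delta,J)>0$.

Let $c_\tau(X,Y)\leq1$ be the maximum of $\mathrm{Cov}_\tau(f,g)$ over real functions $f(x_X)$ and $g(x_Y)$ bounded in modulus by $1$. For such an $f$, and for $b\in S^Y$ consistent with $\tau$,

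$$|\langle f\rangle_{\tau b}-\langle f\rangle_\tau|\leq c_\tau(X,Y)/p_0. \tag{2.1}$$

Thus $\eta_{\mathcal X}(\mu)\leq p_0^{-1}\max_{\tau,X}\sum_Yc_\tau(X,Y)$. In the other direction, conditioning on $x_i$ shows that $\sum_{k\in\Lambda}c_\tau(i,k)\leq\eta_1(\mu)$.

Our path will start at infinite temperature, where the required estimate is classical. We include a proof.

**(2.2) Lemma.** *The uniform measure satisfies $\mathbf A(\rho_1,\Delta+1)$ for some $\rho_1=\rho_1(\Delta)>0$.*

*Proof.* Choose $\rho_1$ so that $(3/2)^\Delta(\exp(2^{\Delta+1}\rho_1)-1)\leq1/3$, and let $\|W\|\leq\rho_1$. We show by induction on the number of free sites that $Z^\tau\neq0$ and that $|Z^{\tau a}/Z^\tau-1|\leq1/2$ whenever $a$ pins one free site. With no free sites this is trivial.

Let $a,a'$ be values at a free site $i$, and let $\sigma$ range over the configurations of its free neighbors. Then

$$\frac{Z^{\tau a}}{Z^{\tau a'}}=\sum_\sigma\mu(\sigma)\,\frac{Z^{\tau a'\sigma}}{Z^{\tau a'}}\,e^{\zeta(\sigma)},\qquad|\zeta|\leq2^{\Delta+1}\rho_1,$$

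where $\zeta$ is the change in $W$ caused by replacing $a'$ by $a$. The coefficients of $e^\zeta$ sum to $1$. By induction, their moduli sum to at most $(3/2)^\Delta$. Hence the ratio is within $1/3$ of $1$. Averaging over $a$ gives $|Z^\tau/Z^{\tau a'}-1|\leq1/3$, which completes the induction.

Pinning one site therefore changes $F^\tau$ by at most $\log2$, and a block has at most $\Delta+1$ sites. Q.E.D.

We next show that a bound on $\eta_1$ improves itself. Define $T$ by $e^{-T/2}=1/(4\Delta)$. Let $B_t$ be a random set containing each site independently with probability $1-e^{-t}$. For a function $w\geq0$ of subsets of $\Lambda$, put

$$w_t(A)=E[w(A\cup B_{T-t})],\qquad0\leq t\leq T.$$

Starting from $\tau_t=\tau$, let $\tau_r$, $t\leq r\leq T$, be the Markov process in which each free site is pinned at rate $1$, to a value drawn from its current conditional law (cf. [8]). Let $A_r$ be the set pinned by $\tau_r$.

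**(2.3) Lemma.** *For every site $i$ and block $Y$,*

$$\begin{aligned}w_t(A_t)\,c_\tau(i,Y)\leq{}&E\big[w(A_T)\,c_{\tau_T}(i,Y)\big]\\&+p_0^{-2}\int_t^TE\sum_kw_r(A_r\cup\{k\})\,c_{\tau_r}(i,k)\,c_{\tau_r}(k,Y)\,dr.\end{aligned}$$

*Proof.* Choose $f$ and $g$ attaining $c_\tau(i,Y)$. We have

$$\partial_rw_r(A)+\sum_k\big(w_r(A\cup\{k\})-w_r(A)\big)=0.$$

By the law of total covariance, the drift of $w_r(A_r)\mathrm{Cov}_{\tau_r}(f,g)$ is therefore

$$-\sum_{k\notin A_r}w_r(A_r\cup\{k\})\,\mathrm{Cov}_{\tau_r}\big(\langle f\rangle_{\tau_rx_k},\langle g\rangle_{\tau_rx_k}\big).$$

Now apply Dynkin's formula and (2.1). Q.E.D.

**(2.4) Lemma.** *If $\mu\in\mathbf G(q,\Delta,J)$ and $\eta_1(\mu)\leq\eta$, then for all pinnings $\tau$ and blocks $X$,*

$$\sum_Y\big(1+\mathrm{dist}(X,Y)\big)\,c_\tau(X,Y)\leq C.$$

*Proof.* We apply Lemma (2.3) twice.

First let $w^Y(A)$ be $1$ if $A$ contains every site at distance exactly $1$ from $Y$, and $0$ otherwise. Set

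$$\Phi(t)=\max_{\tau,i}\sum_Yw_t^Y(A)\,c_\tau(i,Y),$$

where $A$ is the set pinned by $\tau$. The terminal term in Lemma (2.3) vanishes unless $i\in Y$. Moreover, $w_r^Y(A\cup\{k\})=w_r^Y(A)$ except for the at most $\Delta2^\Delta$ blocks adjacent to $k$. Summing over $Y$ and then over $k$, we find

$$\Phi(t)\leq2^\Delta+p_0^{-2}\eta\int_t^T\big(\Phi(r)+\Delta2^\Delta\big)\,dr.$$

By Gronwall's inequality, $\Phi(0)\leq C$. Since $w_0^Y\geq(1-e^{-T})^{\Delta(\Delta+1)}$, there is a constant $C_0$ such that $\sum_Yc_\tau(i,Y)\leq C_0$ for all $\tau$ and $i$.

Second, let $w^{i,Y}(A)$ be the least number of sites of $A$ on a self-avoiding path from $i$ to $Y$, end points included. Set

$$\Psi(t)=\max_{\tau,i}\sum_Yw_t^{i,Y}(A)\,c_\tau(i,Y).$$

This time the terminal term is $0$, because $c_\tau(i,Y)=0$ unless a path of free sites joins $i$ to $Y$. Concatenating paths and taking expectations gives

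$$w_r^{i,Y}(A\cup\{k\})\leq w_r^{i,\{k\}}(A)+w_r^{k,Y}(A)+1.$$

Hence

$$\Psi(t)\leq p_0^{-2}\int_t^T\big(2C_0\Psi(r)+C_0^2\big)\,dr,$$

and $\Psi(0)\leq C$.

Suppose that $l=\mathrm{dist}(i,Y)\geq1$. If $w^{i,Y}(B_T)<l/2$, then some self-avoiding path of $l$ steps from $i$ has more than half of its last $l$ sites outside $B_T$. This has probability at most $\Delta^l2^le^{-Tl/2}\leq1/2$. Since $w^{i,Y}$ is increasing in $A$, we get $w_0^{i,Y}(A)\geq l/4$ for every $A$. The lemma is thus proved when $X$ is a single site.

For $X=\{i_1,\dots,i_h\}$, reveal its sites in order. Decomposing $f(x_X)$ into martingale differences gives

$$c_\tau(X,Y)\leq\sum_{l=1}^h\big\langle c_{\tau x_{i_1}\cdots x_{i_{l-1}}}(i_l,Y)\big\rangle_\tau.$$

The general case follows. Q.E.D.

This decay allows us to make large changes in the interaction, provided that we make them at widely separated places.

**(2.5) Lemma.** *There are $R$ and $\eta'$, depending only on $q,\Delta,J,\eta$, with the following property. Let $K$ be a set of sites at mutual distances greater than $R$. Let $H$ and $H'$ be real potentials of norm at most $J$ which agree on every block not meeting $K$, and let $\mu_s\propto e^{-(1-s)H-sH'}$. If $\eta_1(\mu_0)\leq\eta$, then $\eta_{\mathcal X}(\mu_s)\leq\eta'$ for $0\leq s\leq1$.*

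*Proof.* Every $\mu_s$ is in $\mathbf G(q,\Delta,J)$. With covariances taken under $\mu_s$, define

$$e_0(s)=\max_{\tau,X}\sum_Yc_\tau(X,Y),\qquad e_1(s)=\max_{\tau,X}\sum_Y\mathrm{dist}(X,Y)\,c_\tau(X,Y).$$

Each of these is the maximum, over a compact set of parameters $\tau,X,(f_Y,g_Y)_Y$, of a smooth function of the form

$$\sum_Yw(X,Y)\,\mathrm{Cov}_\tau(f_Y,g_Y).$$

It is therefore Lipschitz in $s$, and at almost every $s$ its derivative is that of a maximizing member.

Apply (0.4) to this member, with $U=H'-H$, and sum over $Y$. Further pinning cannot increase the member, so the first sum in (0.4) makes a non-positive contribution. By (2.1), the derivative is at most

$$4Jp_0^{-2}\sum_{Q\in\mathcal X:\,Q\cap K\neq\emptyset}\ \sum_Yw(X,Y)\,c_\tau(X,Q)\,c_\tau(Q,Y).$$

Take $R\geq8$. The blocks $Q$ which meet $K$ and satisfy $\mathrm{dist}(X,Q)\leq R/2-2$ all contain the same point of $K$. Consequently

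$$\sum_{Q\cap K\neq\emptyset}c_\tau(X,Q)\leq2^\Delta+4e_1/R.$$

Since also $\mathrm{dist}(X,Y)\leq\mathrm{dist}(X,Q)+1+\mathrm{dist}(Q,Y)$, we obtain

$$e_0'\leq C\,(1+e_1/R)\,e_0,\qquad e_1'\leq C\,e_0\,(e_0+e_1).$$

Lemma (2.4) bounds $e_0(0)$ and $e_1(0)$. As long as $e_1\leq R$, the first inequality gives $e_0\leq C_1$, and the second then gives $e_1\leq C_2$. Neither constant depends on $R$. If we choose $R>C_2$, then by continuity $e_1$ does not reach $R$ on $[0,1]$. We may take $\eta'=C_1/p_0$. Q.E.D.

We come now to our main result. Part ii) is essentially known [1, 10], and we include its short proof.

**(2.6) Theorem.** *Let $\mu\in\mathbf G(q,\Delta,J)$.*

i) *If $\eta_1(\mu)\leq\eta$, then there is a $\rho>0$, depending only on $q,\Delta,J,\eta$, such that $Z^\tau(W)\neq0$ for every pinning $\tau$ and every complex potential with $\|W\|\leq\rho$.*

ii) *Conversely, let $0<\rho\leq1$. If $Z^\tau(W)\neq0$ for every $\tau$ and every $W$ supported on single sites with $\|W\|\leq\rho$, then $\eta_1(\mu)\leq8/(p_0\rho^2)$.*

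*Proof.* We begin with i). Fix a spin value $o$. After subtracting constants and doubling $J$, we may assume that each $H_X$ vanishes when all its arguments equal $o$. We may also assume that $\eta\geq2$.

Take $R$ and $\eta'$ from Lemma (2.5). By greedy coloring, partition $\Lambda$ into sets $K_1,\dots,K_N$, each having mutual distances greater than $R$, with $N$ depending only on $\Delta$ and $R$. Let $H^{(j)}$ be obtained from $H$ by substituting $o$ for $x_i$ at every $i\in K_{j+1}\cup\dots\cup K_N$. Then $H^{(0)}=0$, $H^{(N)}=H$, and $\|H^{(j)}\|\leq J$. Furthermore, $H^{(j)}$ and $H^{(j+1)}$ agree on the blocks which do not meet $K_{j+1}$.

The Gibbs measure of $H^{(j)}$ is the product of the uniform measure on the substituted sites and a pinned version of $\mu$ on the others. So it too has $\eta_1\leq\eta$. By Lemma (2.5), $\eta_{\mathcal X}\leq\eta'$ along the whole polygonal path through $H^{(0)},\dots,H^{(N)}$.

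By Lemmas (2.2) and (1.2), the uniform measure satisfies $\mathbf A(\rho_0,2\eta'\rho_0)$ for some $\rho_0=\rho_0(\Delta,\eta')$ with $2\eta'\rho_0\leq1/4$. Apply Theorem (1.3) to the $N$ segments in turn, with $L=4J$. Every measure on the path, and in particular $\mu$, then has all its $Z^\tau$ free of zeros on the polydisc of radius

$$\rho=\rho_0\,e^{-120J\eta'N}.$$

To prove ii), let the blocks be the single sites. Fix $\tau$, a free site $i$, and a value $a$, and set

$$\pi(W)=\mu^\tau(x_i=a)\,Z^{\tau a}(W)/Z^\tau(W).$$

Adding $t$ to $W_i(a)$ multiplies $Z^\tau$ by $1+(e^t-1)\pi(W)$. This factor cannot vanish when $\|W\|\leq\rho/2$ and $|t|\leq\rho/2$. The numbers $e^t-1$ cover the disc of radius $\rho/4$, and so $|\pi|\leq4/\rho$ on $\|W\|\leq\rho/2$. By Cauchy's estimate, $\sum_j|\partial_j\pi(0)|\leq8/\rho^2$. The left side is $\mu^\tau(x_i=a)$ times the sum in (0.2). Q.E.D.

Because the whole path is free of zeros, the interpolation method of Barvinok [3] and of Patel and Regts [20] applies. We count arithmetic operations on real numbers at unit cost.

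**(2.7) Corollary.** *Fix $q,\Delta,J,\eta$. There is a deterministic algorithm which, given $\delta\in(0,1/2)$ and the potential $H$ of a measure $\mu\in\mathbf G(q,\Delta,J)$ with $\eta_1(\mu)\leq\eta$, computes $\log\sum_xe^{-H(x)}$ to within $\delta$ in $O((n/\delta)^C)$ operations.*

*Proof.* Normalize $H$ as above, and write the polygonal path as

$$\sum_j\lambda_j(t)\,\big(H^{(j)}-H^{(j-1)}\big),\qquad0\leq t\leq1,$$

with continuous functions $\lambda_j$ depending only on $N$. Approximate these uniformly by polynomials having the same values at $0$ and $1$.

By [3, Lemma 2.2.3], for every complex neighborhood of $[0,1]$ there is a polynomial fixing $0$ and $1$ which maps some disc $|z|\leq r$, $r>1$, into that neighborhood. Composing, we get a polynomial family of potentials $H(z)$ with $H(0)=0$ and $H(1)=H$ which stays within $\rho$ of the path for $|z|\leq r$. The scalar polynomials used, and $r$, depend only on $q,\Delta,J,\eta$.

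For $A\subset\Lambda$, let $f_A(z)$ be the logarithm, as a power series in $z$, of the uniform average of $\exp(-\sum_{X\subset A}H_X(z))$. The function $f_\Lambda$ is holomorphic on $|z|\leq r$, vanishes at $0$, and has real part at most $Cn$. Its $l$th coefficient is therefore at most $Cnr^{-l}$ in modulus. So the first $l=O(\log(n/\delta))$ coefficients determine $f_\Lambda(1)$ to within $\delta$.

Now $f_\Lambda=\sum_A\psi_A$, where

$$\psi_A=\sum_{B\subset A}(-1)^{|A\setminus B|}f_B.$$

The series $\psi_A$ collects the monomials in the $H_X$ whose blocks have union $A$. It vanishes if $A$ is disconnected, and it has no terms of degree less than $|A|/(\Delta+1)$ in $z$. Hence only connected sets of size at most $(\Delta+1)l$ are needed. These can be listed in $ne^{O(l)}$ steps [20], and each truncated $\psi_A$ can be computed directly in $e^{O(l)}$ steps. Q.E.D.

Chen, Feng, Guo, Zhang and Zou [7] obtained a deterministic scheme from *coupling independence*, which is a bound on the Wasserstein distance between $\mu^{\tau a}$ and $\mu^{\tau a'}$. Their hypothesis implies ours, which concerns only one site marginals. On the other hand, their result covers certain hard constraints, and Corollary (2.7) does not.

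For ferromagnets the hypothesis reduces to a bound on the susceptibility.

**(2.8) Corollary.** *Consider an Ising model on a graph of degree at most $\Delta$, with couplings in $[0,J]$ and external fields in $[-J,J]$. Let $\langle\cdot\rangle^0$ denote the mean for the same couplings and no field, and assume that $\max_i\sum_k\langle x_ix_k\rangle^0\leq\chi$. Then the conclusions of Theorem (2.6) i) and Corollary (2.7) hold, with constants depending only on $\Delta$, $J$, and $\chi$.*

*Proof.* Let a superscript denote the external field. Ding, Song and Sun [11] proved that

$$\langle x_k\rangle^{g+h}-\langle x_k\rangle^{g-h}\leq\langle x_k\rangle^h-\langle x_k\rangle^{-h}$$

for all fields $g:\Lambda\to[-\infty,\infty]$ and $h:\Lambda\to[0,\infty]$ which are not both infinite at the same site. Let $g$ represent the given field together with a pinning. Let $h$ be infinite at a free site $i$ and zero elsewhere. The right side is then $2\langle x_ix_k\rangle^0$, and so $\eta_1\leq2\chi$. Q.E.D.

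*Remark.* On every infinite, locally finite, transitive graph, the susceptibility is finite for all $\beta<\beta_c$ [13]. By Griffiths' inequality, Corollary (2.8) therefore applies uniformly to the finite subgraphs of such a graph at each $\beta<\beta_c$, whether or not the graph is amenable. The radius given by our proof of Theorem (2.6) is extremely small, and we have not tried to optimize it.

## 3. Logarithmic Sobolev Inequality

We now apply the same principle to real perturbations. No graph is needed in this section. For a strictly positive $\mu$ and a pinning $\tau$, put

$$\Gamma f(x)=\frac12\sum_{i\text{ free}}\ \sum_{a\in S}\min\Big\{1,\frac{\mu(x^{i,a})}{\mu(x)}\Big\}\big(f(x^{i,a})-f(x)\big)^2,$$

where $x^{i,a}$ is $x$ with its value at $i$ changed to $a$. Then $\langle\Gamma f\rangle_\tau$ is the Metropolis Dirichlet form used in [15], for single site moves proposed at rate $1$. Let $\alpha(\mu)$ be the least constant such that

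$$\mathrm{Ent}_\tau(f^2)\equiv\Big\langle f^2\log\frac{f^2}{\langle f^2\rangle_\tau}\Big\rangle_\tau\leq\alpha(\mu)\,\langle\Gamma f\rangle_\tau \tag{3.1}$$

for all $f$ and *all pinnings* $\tau$. Leaving one site free and taking for $f$ the indicator of its least likely value, we see that $\alpha(\mu)\geq1/(2q)$.

The blocks will be the sets of at most $k$ sites. Write $\Theta(t)=t\log t-t+1$, so that $0\leq\Theta(t)\leq(t-1)^2$. The next lemma is an entropy subadditivity estimate of the kind used in [5, 9].

**(3.2) Lemma.** *Assume that all single site conditional probabilities of $\mu$ are at least $p$. Let $w_X\geq0$ satisfy $\sum_{X\ni i}w_X\leq\kappa$ for every $i$. If $\langle f^2\rangle_\tau=1$ and $\phi_X=\langle f^2\rangle_{\tau x_X}$, then*

$$\sum_Xw_X\langle\Theta(\phi_X)\rangle_\tau\leq4qkp^{-k}\kappa\,\alpha(\mu)\,\mathrm{Ent}_\tau(f^2).$$

*Proof.* By symmetry, $\langle\Gamma g\rangle_\tau\leq\sum_{i,a}\langle(g(x)-g(x^{i,a}))_+^2\rangle_\tau$, the sum being over free sites. If $\mathrm{osc}_i$ denotes the maximal oscillation in the $i$th variable, (3.1) therefore gives

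$$\mathrm{Ent}_\tau(e^{tG})\leq\tfrac14q\,\alpha(\mu)\,t^2\sum_i(\mathrm{osc}_iG)^2\,\langle e^{tG}\rangle_\tau.$$

Integrating in $t$ (Herbst's argument), we get

$$\log\langle e^G\rangle_\tau\leq\langle G\rangle_\tau+\tfrac14q\,\alpha(\mu)\sum_i(\mathrm{osc}_iG)^2.$$

Set $t_X^2=\langle(\phi_X-1)^2\rangle_\tau$, $\Sigma=\sum_Xw_Xt_X^2$, and $G=\lambda\sum_Xw_X(\phi_X-1)$. Every value of $x_X$ consistent with $\tau$ has probability at least $p^k$, so $|\phi_X-1|\leq p^{-k/2}t_X$. By Schwarz's inequality,

$$\sum_i(\mathrm{osc}_iG)^2\leq4\lambda^2kp^{-k}\kappa\,\Sigma.$$

With $B=qkp^{-k}\kappa\,\alpha(\mu)$, the variational formula for entropy now yields

$$\lambda\Sigma=\langle f^2G\rangle_\tau\leq\mathrm{Ent}_\tau(f^2)+B\lambda^2\Sigma.$$

Take $\lambda=1/(2B)$ and use $\Theta(t)\leq(t-1)^2$. Q.E.D.

**(3.3) Theorem.** *Let $\mu$ be a measure on $S^\Lambda$ whose single site conditional probabilities are at least $p>0$. Let $U$ be a real potential on sets of at most $k$ sites, and assume that*

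$$\kappa\equiv\max_i\sum_{X\ni i}\mathrm{osc}\,U_X\leq1.$$

*If $\mu_1\propto e^{-U}\mu$, then*

$$\Big|\frac1{\alpha(\mu_1)}-\frac1{\alpha(\mu)}\Big|\leq K\kappa,$$

*where $K$ depends only on $q$, $k$, and $p$.*

*Proof.* Let $\mu_s\propto e^{-sU}\mu$ and $\alpha(s)=\alpha(\mu_s)$ for $0\leq s\leq1$. The conditional probabilities of $\mu_s$ are at least $p/e$, and $\alpha(s)$ is continuous by [15, Lemma (3.13)]. Put $w_X=\mathrm{osc}\,U_X$ and $M=\sum_Xw_X$.

Fix $\tau$ and a function $f$ with $\langle\Gamma f\rangle_\tau>0$, and let

$$r(s)=\mathrm{Ent}_\tau(f^2)/\langle\Gamma f\rangle_\tau\leq\alpha(s),$$

everything being computed under $\mu_s$. This function is Lipschitz. At a given $s$ we may normalize $f$ so that $\langle f^2\rangle_\tau=1$, and then $\Theta(f^2)-r\,\Gamma f$ has mean $0$. Also $|\partial_s\Gamma f|\leq\kappa\,\Gamma f$ for almost every $s$. Thus (0.3) gives

$$r'\,\langle\Gamma f\rangle_\tau\leq\sum_X\big\langle u_X\big(\Theta(f^2)-r\,\Gamma f\big)\big\rangle_\tau+\kappa r\,\langle\Gamma f\rangle_\tau.$$

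Applying (3.1) to the pinning $\tau x_X$, we have

$$\langle\Theta(f^2)\rangle_{\tau x_X}=\mathrm{Ent}_{\tau x_X}(f^2)+\Theta(\phi_X)\leq\alpha(s)\,\langle\Gamma f\rangle_{\tau x_X}+\Theta(\phi_X).$$

Here we have kept in $\Gamma f$ the non-negative terms coming from the free sites of $X$. Since $0\leq u_X\leq w_X$ and $\alpha\geq1/(2q)$, Lemma (3.2) shows that

$$r'\leq M(\alpha-r)+K\kappa\alpha^2.$$

Multiply by $e^{Ms}$, integrate, and take the supremum over $\tau$ and $f$. The result is

$$\alpha(s)\leq y(s)\equiv e^{-Ms}\Big[\alpha(0)+\int_0^se^{Mt}\big(M\alpha(t)+K\kappa\,\alpha(t)^2\big)\,dt\Big].$$

But $y'=M(\alpha-y)+K\kappa\alpha^2\leq K\kappa y^2$, and $M$ has disappeared. Hence

$$1/\alpha(1)\geq1/y(1)\geq1/\alpha(0)-K\kappa.$$

Running the path backwards gives the opposite inequality. Q.E.D.

*Remark.* The hypothesis of Theorem (2.6) cannot be replaced by a bound on $\alpha$. Take the zero field Ising model on balls in the $\Delta$-regular tree, with

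$$(\Delta-1)\tanh\beta>1\quad\text{and}\quad4\beta\sqrt{\Delta-1}<1,$$

which is possible for large $\Delta$. The second inequality says that the spectrum of the coupling matrix has diameter less than $1$. This bounds $\alpha$ by [4], whose proof allows external fields. The first inequality makes $\eta_1$ unbounded, and so by Theorem (2.6) ii) there is no uniform zero free polydisc. On general graphs, then, Theorem (3.3) applies in situations where Theorem (2.6) does not.

We end with what Theorem (3.3) says about cooling in large dimension.

**(3.4) Corollary.** *Consider any family of energies $U$, on arbitrarily many sites, with $q$ and $k$ fixed and $\kappa\leq1$. Let $\bar\alpha(\beta)$ be the supremum, over the family, of $\alpha(\mu_\beta)$ for $\mu_\beta\propto e^{-\beta U}$. Then $\{\beta\geq0:\bar\alpha(\beta)<\infty\}$ is open in $[0,\infty)$ and contains $0$. If $\beta_c<\infty$ is the first point outside this set, then there is a $c>0$ such that*

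$$\bar\alpha(\beta)\geq\frac c{\beta_c-\beta},\qquad0\leq\beta<\beta_c.$$

*Proof.* The conditional probabilities of $\mu_\beta$ are at least $e^{-\beta}/q$. By Theorem (3.3), $1/\bar\alpha$ is therefore locally Lipschitz. It is positive at $0$ by tensorization, and it vanishes at $\beta_c$. Q.E.D.
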